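\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assmp}{Assumption}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\detp}{{\det}_{+}}
\newcommand{\grp}{Group~$\ell_0$}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}

\title{Grouped Variable Selection on Arbitrary Designs:\\ Oracle Risk in Polynomial Time from a Single Response}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The \grp\ estimator attains the minimax prediction rate on every design matrix, but it is NP-hard to compute. Known guarantees of this rate in polynomial time require conditions on the design. We show that these conditions can be dropped for large groups, once the coefficients within the active groups are random. Suppose that $k$ groups of size $T$ are active and have Gaussian coefficients. The design and the set of active groups are arbitrary, and one response vector is observed. We give a polynomial-time estimator with prediction error $(1+o(1))\sigma^2kT/n$, which is the error of least squares on the true groups. The group size only has to exceed a threshold that is subpolynomial in the dimensions and the signal-to-noise ratio. For sparse additive models with randomly perturbed Sobolev components, the same estimator attains the rate $kn^{-2m/(2m+1)}$ on every design, with no logarithmic loss. When the smallest $2k$-group eigenvalue exceeds the noise level by a subpolynomial factor, the method also returns the exact \grp\ solution with high probability.
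\end{abstract}

\section{Introduction}

In many regression problems, variables enter or leave the model in blocks. The levels of a factor form such a block, and so do the basis functions of one covariate in an additive model. We observe a response $y\in\RR^n$ and a matrix $X=[X_1,\dots,X_q]$ whose $p$ columns are split into $q$ groups, and we assume that
\begin{equation}\label{model}
y=f+\epsilon,\qquad f=\sum_{g\in S}X_g\beta_g,\qquad \epsilon\sim N(0,\sigma^2I),
\end{equation}
for an unknown set $S$ of at most $k$ groups. The \grp\ estimator solves
\begin{equation}\label{l0}
\min_{\beta}~\|y-X\beta\|^2\quad\text{s.t.}\quad \sum_{g=1}^q\mathbf 1(\beta_g\neq0)\le k.
\end{equation}
Hazimeh, Mazumder and Radchenko \cite[Theorem 3]{HMR} prove that, for groups of size $T$, its prediction error is of order $\sigma^2k[T+\log(q/k)]/n$ on every design. The comparable bounds for the Group Lasso \cite{YL} require a restricted eigenvalue condition \cite{LPGT}. This difference is a main statistical reason for solving \eqref{l0}, which is done in \cite{HMR} by branch-and-bound. We ask whether the same guarantee can be obtained without a combinatorial search.

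\smallskip
\noindent\textbf{Computation.} Problem \eqref{l0} is NP-hard \cite{Nat}. If an adversary chooses both the design and the coefficients, then even approximate sparse solutions are hard to find, under complexity assumptions \cite{ZWJ14,FKT,LMW}. Positive results for ill-conditioned designs therefore assume something more. Kelner et al.\ \cite{KKMR} assume that the covariance has few outlying eigenvalues. The closest result to ours is that of Chandrasekaran, Meka and Stavropoulos \cite{CMS}. They allow any design, draw the support at random, and obtain error of order $k^2/\sqrt n$, up to logarithms, for ungrouped variables. We leave both the design and the support arbitrary, and assume randomness only in the values of the active coefficients. Most of the simulations in \cite{HMR} generate coefficients in this way. We also allow arbitrary coefficients with a random perturbation, as in smoothed analysis \cite{ST}.

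\smallskip
\noindent\textbf{Statistical properties.} Earlier analyses with random coefficients retain an incoherence condition \cite{CP,BYZ}. Subspace methods avoid such conditions, but they then need at least $k$ response vectors with a common support \cite{DE,LBJ}. Here there is a single response, and the matrices $X_g$ need not be related in any way. For large groups, our estimator matches the oracle that knows $S$, including the leading constant. Under the same assumptions the Group Lasso can be worse by a polynomial factor.

\smallskip
\noindent\textbf{Additive models.} Large groups arise naturally in sparse additive regression. For components of smoothness $m$ and polynomially many covariates, the minimax rate is $kn^{-2m/(2m+1)}$ \cite{RWY}. Convex estimators attain it under compatibility or independence conditions \cite{KY,RWY,TZ}, and have slower guarantees without them \cite{HSS}. On arbitrary designs, \cite[Theorem 6]{HMR} gives this rate for \grp\ with an extra factor $k^{1/(2m+1)}$. Suzuki \cite{Suz} obtains optimal rates without design conditions for a Bayesian mixture over subsets. Neither estimator is known to be computable in polynomial time.

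\smallskip
\noindent\textbf{Contributions.} Our results are as follows.
\begin{itemize}
\item We give a polynomial-time estimator whose error on every design is at most $(1+o(1))\sigma^2k(T+T_0)/n$, where $T_0$ is subpolynomial in the size of the problem (Theorem~\ref{thm:main} and Corollary~\ref{cor:lin}). The cost of efficient computation is thus added to the group size, and it is negligible when $T\gg T_0$.
\item We show that Problem \eqref{l0} can be solved exactly in polynomial time, with high probability, on designs whose sparse eigenvalues are as small as $n^{-1+o(1)}$ (Theorem~\ref{thm:exact}).
\item We attain the rate $kn^{-2m/(2m+1)}$ in polynomial time for sparse additive models with perturbed components, for every configuration of the covariates (Theorem~\ref{thm:add}).
\end{itemize}

\smallskip
\noindent\textbf{Organization.} Section~\ref{sec:problems} states the models, Section~\ref{sec:alg} describes the algorithm, and Section~\ref{sec:theory} gives its guarantees. All proofs are in the appendix.

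\smallskip
\noindent\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $x_+=\max(x,0)$. For a set $J$ of groups, $X_J$ collects their columns. Scalar functions act on symmetric matrices through the eigenvalues. For $A\succeq0$ with eigenvalues $\mu_i$, let $\detp A=\prod_i\max(1,\mu_i)$. The letter $C$ and the symbols $\lesssim$ and $O(\cdot)$ refer to universal constants.

\section{Problems considered}\label{sec:problems}

Throughout, $X$ and $S$ are deterministic, $\sigma$ is known, and $\epsilon$ is independent of the coefficients.

\subsection{Linear models with random group coefficients}\label{sec:linmodel}

In our first model, the vectors $\beta_g\sim N(0,\omega_g^2I)$, $g\in S$, are independent, and the scales $\omega_g$ are unknown. Group sizes may differ. As in \cite{HMR}, $\bar T_k$ denotes the largest average size of $k$ groups.

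\subsection{Nonparametric additive models with perturbed components}\label{sec:addmodel}

Let $x_{ij}\in[0,1]$, $i\le n$, $j\le q$, be arbitrary. For an integer $m\ge1$, let $\mathcal C$ be the Sobolev space with squared norm $\|h\|_{L_2}^2+\|h^{(m)}\|_{L_2}^2$. Let $(\mu_{jl},v_{jl})_{l\le n}$ be the eigenpairs of its kernel matrix at the points $x_{1j},\dots,x_{nj}$, in decreasing order. On every design,
\begin{equation}\label{decay}
\mu_{jl}\le c_m\,n\,l^{-2m}
\end{equation}
for a constant $c_m$ that depends only on $m$ (see Section~\ref{pf:add}). The values at these points of a function in the unit ball of $\mathcal C$ form a vector $\sum_l\sqrt{\mu_{jl}}\,\alpha_{jl}v_{jl}$ with $\sum_l\alpha_{jl}^2\le1$.

Take any such functions for $j\in S$. Let $T=\lceil(c_mn/\sigma^2)^{1/(2m+1)}\rceil$ and $\delta\in(0,1]$, and set
\begin{equation}\label{additive}
f=\sum_{j\in S}\Big[\sum_{l\le n}\sqrt{\mu_{jl}}\,\alpha_{jl}v_{jl}+\frac{\delta}{\sqrt T}\sum_{l\le T}\sqrt{\mu_{jl}}\,\xi_{jl}v_{jl}\Big],
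\end{equation}
where the $\xi_{jl}$ are independent standard normal variables. Each component is thus an arbitrary member of the unit ball plus a random function whose Sobolev norm is at most about $\delta$.

\subsection{General problem formulation}

The algorithm takes a size parameter $M$, which we always assume to exceed a sufficiently large universal constant. Define
\[
\ell=\log M,\qquad \Lambda=\exp(\ell^{3/4}),\qquad T_0=\lceil\Lambda^{80}\rceil,
\]
so that $T_0=M^{o(1)}$. The other inputs are an accuracy $\gamma\in[\ell^{-1/10},1]$, a nominal size $T_g\ge T_0$ for each group, and a budget $D\ge T_0$. Both models above reduce to the following one.

\begin{assmp}\label{ass}
Model \eqref{model} holds, and $\max(n,p,q,D,\|X\|_F^2/\sigma^2)\le M$. The vectors $\beta_g$, $g\in S$, are independent. For each $g\in S$ there is a fixed vector $\beta_g^0$ such that one of the following holds:
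\begin{itemize}
\item[(a)] $X_g$ has $T_g$ columns, and $\beta_g\sim N(\beta_g^0,I)$;
\item[(b)] $\beta_g=\beta_g^0$, $\|X_g\|\le\sigma$, and $\|X_g\|_F^2\le\gamma^3\sigma^2T_g$.
\end{itemize}
Moreover, $\sum_{g\in S}D_g\le D$, where $D_g=\sqrt{T_g(T_g+\|\beta_g^0\|^2)}$.
\end{assmp}

Case (a) is the main one. The scale of the random part is absorbed into $X_g$, and a small group can be padded with zero columns. Case (b) admits weak groups with nonrandom coefficients. We use it for the high-frequency part of an additive component.

\section{Algorithms}\label{sec:alg}

Dividing $y$ and $X$ by $\sigma$, we take $\sigma=1$. The algorithm maintains a matrix
\[
\Sigma=\nu I+\sum_{g=1}^qw_gX_gX_g^\top+V,\qquad \nu>0,\quad w_g>0,\quad V\succeq0,
\]
which defines a linear smoother $I-\nu\Sigma^{-1}$. We write
\[
d=\tr(I-\nu\Sigma^{-1}),\qquad G_g=X_g^\top\Sigma^{-1}X_g,\qquad b_g=\tr G_g/T_g.
\]
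Here $d$ is the number of degrees of freedom of the smoother, and $G_g$ measures how much of group $g$ it fails to reproduce. We lower $\nu$ slowly and adjust the weights $w_g$ along the way.

The difficulty is that $\Sigma$ is learned from $y$, so it depends on the coefficients. The design may then cause the active groups to cancel in the metric $\Sigma^{-1}$, as they do in worst-case instances. We avoid this by looking at $y$ only through a large amount of added noise. The total energy of a large group can be measured at a noise level that reveals almost nothing about its individual coefficients.

\subsection{Noisy queries}

A \emph{query at level $\kappa$} returns $z\sim N(f,\kappa\Sigma)$, for the current $\Sigma$, with fresh noise. Its precision is $P=(\kappa\Sigma)^{-1}$. Summing over the queries made so far, we set
\[
H_g=I+X_g^\top\Big(\sum P\Big)X_g .
\]

\begin{lem}\label{lem:query}
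Suppose that each precision is a function of the earlier answers, and that $\sum P\prec I$ always holds.
\begin{enumerate}
\item The queries can be simulated from $y$. The simulation leaves a vector $y'$ whose law, given $\beta$ and all the answers, is $N(f,(I-\sum P)^{-1})$.
\item Let $g\in S$ be of type (a). Given the answers so far and $(\beta_h)_{h\ne g}$, the vector $\beta_g$ is Gaussian with covariance $H_g^{-1}$.
\end{enumerate}
\end{lem}

Part 1 is Gaussian data fission \cite{LDWR}, applied repeatedly. The use of noise to limit the effect of adaptivity comes from adaptive data analysis \cite{DFH}. Part 2 is the posterior calculation that underlies stochastic localization \cite{Eld}.

The subroutine $\textsc{Center}(\kappa)$ makes a query $z$ at level $\kappa$ and returns the Group Lasso fit $c=X\tilde\beta$, where
\[
\tilde\beta\in\argmin_{\beta}~\tfrac12\|\Sigma^{-1/2}(z-X\beta)\|^2+\sum_g\lambda_g\|\beta_g\|,\qquad \lambda_g=\ell\sqrt{\kappa\tr G_g}.
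\]
After such a call we define the unobserved quantities
\[
u=\Sigma^{-1}(f-c),\qquad E=u^\top\Sigma u,\qquad \rho_g=\|X_g^\top u\|/\sqrt{T_g}.
\]
The energy $E$ controls the bias of the smoother centered at $c$.

\subsection{Reweighting}

The basic step is a damped multiplicative update with step size $\eta=\Lambda^{-10}$. It resembles the variance updates of sparse Bayesian learning \cite{Tip}, and we analyze it as a multiplicative weights method \cite{AHK}.

\begin{itemize}
\item[]\emph{\underline{Algorithm 1: Reweighting Step}}
\begin{enumerate}
\item Set $c\gets\textsc{Center}(\Lambda^{18})$.
\item Make a new query $z$ at level $\Lambda^{18}$. For each $g$, let
\[
\hat\rho_g=\big(\|X_g^\top\Sigma^{-1}(z-c)\|^2/T_g-\Lambda^{18}b_g\big)_+^{1/2}.
\]
\item If $\|G_g\|\le\Lambda^{37}$ and $b_g\le\min(\ell^2,\hat\rho_g+2\gamma)$, let $a_g=(\hat\rho_g-4\gamma)_+$. Otherwise let $a_g=0$.
\item If $\nu=\gamma^2$, record the pair $(\Sigma,c)$.
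\item Set $w_g\gets(1-\eta+\eta a_g)w_g+\eta M^{-2}$, $V\gets(1-\eta)V$, and $\nu\gets\max\{\gamma^2,(1-\eta)\nu\}$.
\end{enumerate}
\end{itemize}

The reasoning behind this step is as follows. The weight of an active group grows at a rate of about $\rho_g-1$ and cannot become very large. Hence $\rho_g$ is at most about one on average, which gives the bound $D$ on the average energy. Raising $w_g$ costs degrees of freedom, and $E$ bounds the total cost provided that $b_g\le\rho_g$. This last inequality holds, up to a small error, for an active group whose coefficients are still mostly unknown.

\subsection{Controlling the operator norms}

The estimate $\hat\rho_g$ is reliable only if $G_g$ is not dominated by a few directions. A second step prevents this. It occasionally makes a more precise query and tests, for each group, the directions in which this query is much more informative than all earlier ones. Each group has a score $s_g$, the number of tests that it has passed. The step combines Clarkson's reweighting \cite{Cla} with a change of metric in the spirit of \cite{For}. Let $\phi(x)=(1-1/x)_+$, with $\phi(0)=0$.

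\begin{itemize}
\item[]\emph{\underline{Algorithm 2: Testing Step}}
\begin{enumerate}
\item Set $c\gets\textsc{Center}(\Lambda^{7})$ and $\pi_g=\Lambda^{s_g}/\sum_h\Lambda^{s_h}$.
\item Let $Z_g=\Lambda^{-3}\Sigma^{-1/2}X_gH_g^{-1/2}$ and $A_g=\phi\big(Z_gZ_g^\top/(16\ell^2)\big)$. While
\[
\sum_g\frac{\pi_gA_g}{1+\tr A_g}
\]
has a unit eigenvector $v$ with eigenvalue above $\Lambda/D$, add $\Sigma^{1/2}vv^\top\Sigma^{1/2}/(D-1)$ to $V$, and recompute $Z_g$ and $A_g$.
\item (The test.) Make a query $z$ at level $\Lambda^6$, and let $\tilde z=\Lambda^{-3}\Sigma^{-1/2}(z-c)$. Group $g$ \emph{passes} if $\tilde z^\top A_g\tilde z>4\ell^2(1+\tr A_g)$. In that case, increase $s_g$ by one.
\end{enumerate}
\end{itemize}

Step 2 ensures that few groups pass, as measured by $\pi$, so no group can pass often. On the other hand, an active group is likely to pass whenever $H_g$ increases sharply. Together these facts keep $H_g$, and hence $G_g$, small for most active groups.

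\subsection{The estimator}

\begin{itemize}
\item[]\emph{\underline{Algorithm 3: Main Algorithm}}
\begin{enumerate}
\item Initialize $\nu=M$, $V=0$, and $w_g=M^{-2}$, $s_g=0$ for all $g$.
\item Run $N=\lceil\ell^{7/10}\rceil$ phases. A phase consists of one testing step followed by $R=\lfloor\ell^{2/5}/\eta\rfloor$ reweighting steps.
\item Return $\hat f$, the average of $y'-\gamma^2\Sigma^{-1}(y'-c)$ over the recorded pairs $(\Sigma,c)$.
\end{enumerate}
\end{itemize}

\begin{lem}\label{lem:time}
In every run of Algorithm 3, the query levels satisfy $\sum1/\kappa\le\Lambda^{-5}$, and $\sum P\preceq\Lambda^{-4}I$. Each loop in Algorithm 2 stops after at most $4\ell^2D^2/\Lambda$ iterations, and it increases $\log\det\Sigma$ by at most $8\ell^2D/\Lambda$.
\end{lem}

The algorithm therefore uses $M^{O(1)}$ arithmetic operations, Gaussian draws and eigendecompositions, together with $M^{o(1)}$ Group Lasso fits. This is what we mean by polynomial time. We work with real numbers and treat the standard numerical subroutines as exact.

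\section{Statistical Theory}\label{sec:theory}

Our main result holds without any further condition on the design.

\begin{thm}\label{thm:main}
Under Assumption~\ref{ass}, the output of Algorithm 3 satisfies
\[
\|\hat f-f\|^2\le(1+C\gamma)\,\sigma^2D
\]
with probability at least $1-\Lambda^{-1/2}$.
\end{thm}

\subsection{Linear Model}

Unknown scales are handled by including rescaled copies of each group.

\begin{cor}\label{cor:lin}
Consider the model of Section~\ref{sec:linmodel}. Let $M_1$ be an upper bound on $n$, $p$, $\|X\|_F^2/\sigma^2$, and on $\omega_g$ and $1/\omega_g$ for $g\in S$. There is an estimator, computable from $(X,y,\sigma,k,M_1)$ in time $M_1^{O(1)}$, such that
\[
\frac1n\|\hat f-f\|^2\le(1+o(1))\,\frac{\sigma^2k}{n}\Big[\bar T_k+\exp\big(C(\log M_1)^{3/4}\big)\Big]
\]
with probability $1-o(1)$. Both $o(1)$ terms depend only on $M_1$ and vanish as $M_1\to\infty$.
\end{cor}

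\begin{remark}
Suppose that $M_1$ is polynomial in $n$, and that all groups have size $T\ge n^{a}$ for a fixed $a>0$. The bound is then $(1+o(1))\sigma^2kT/n$, for every $k$. The leading constant cannot be improved. When $S$ and the $\omega_g$ are known, the Bayes risk is $(\sigma^2/n)\sum_i\mu_i/(1+\mu_i)$, where the $\mu_i$ are the eigenvalues of $\sigma^{-2}\sum_{g\in S}\omega_g^2X_gX_g^\top$. This equals $(1-o(1))\sigma^2kT/n$ whenever $kT$ of these eigenvalues tend to infinity.
\end{remark}

\begin{remark}
Theorem~\ref{thm:main} also covers arbitrary coefficients with a Gaussian perturbation of known scale and relative size $\delta\le1$. This corresponds to $\|\beta_g^0\|^2\le T_g/\delta^2$, and the resulting rate for large groups is $\sigma^2kT/(\delta n)$.
\end{remark}

Random coefficients and large groups are not enough for the Group Lasso. The next result adapts the nearly collinear pairs of \cite{ZWJ17}.

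\begin{prop}\label{prop:gl}
There are instances of the model of Section~\ref{sec:linmodel} with $\sigma=1$, $k=2$, $q=T$ groups of size $T$, and $n=M_1=T^2$, for which the following holds with probability tending to one as $T\to\infty$. For every $\lambda\ge0$, every minimizer $\hat\beta$ of $\frac12\|y-X\beta\|^2+\lambda\sum_g\|\beta_g\|$ satisfies $\|X\hat\beta-f\|^2\gtrsim T^{3/2}$.
\end{prop}

On the same instances, Corollary~\ref{cor:lin} gives $(2+o(1))T$.

The estimator $\hat f$ need not be group sparse. However, when the active groups are identifiable, the same run of the algorithm selects them.

\begin{thm}\label{thm:exact}
Let $M\ge\max(n,p,\|X\|_F^2/\sigma^2)$. Suppose that all groups have size $T\ge T_0$, that $|S|=k\le q/2$, and that the $\beta_g\sim N(0,I)$, $g\in S$, are independent. Assume that
\begin{equation}\label{ident}
X_J^\top X_J\succeq\Lambda^9\sigma^2I\qquad\text{for every set $J$ of $2k$ groups.}
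\end{equation}
Then there is a polynomial-time algorithm that, with probability at least $1-2\Lambda^{-1/2}$, returns the unique global solution of Problem \eqref{l0}. On the same event, this solution has group support $S$.
\end{thm}

\begin{remark}
Let $\sigma=1$, let the columns have norm $\sqrt n$, and let $p$ be polynomial in $n$. Condition \eqref{ident} then asks only that the $2k$-group eigenvalues of $X^\top X/n$ be at least $n^{-1+o(1)}$. The sparse condition number may therefore be polynomially large. Unlike branch-and-bound, our algorithm gives no certificate of optimality.
\end{remark}

\subsection{Nonparametric Additive Model}

In an additive model, the effective group size is a power of $n$, so it exceeds $T_0$ automatically.

\begin{thm}\label{thm:add}
Fix $m$, $\sigma$, $\delta$ and $A\ge1$, and let $k\le q\le n^A$. There is an estimator, computable in time polynomial in $n$, with the following property. For every design, every $S$ with $|S|\le k$, and every choice of components in the unit ball of $\mathcal C$, the signal \eqref{additive} is estimated with error
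\[
\frac1n\|\hat f-f\|^2\le\frac{C_m}{\delta}\,k\Big(\frac{\sigma^2}{n}\Big)^{2m/(2m+1)}
\]
with probability tending to one as $n\to\infty$, uniformly over these choices. The constant $C_m$ depends only on $m$.
\end{thm}

\begin{remark}
For fixed $\delta$, the perturbation does not lower the optimal rate. Consider a design on which the vectors $v_{jl}$, $j\in S$, $l\le T$, form a well-conditioned system, and on which \eqref{decay} is sharp up to constants. The random part of \eqref{additive} alone then has Bayes risk of order $\sigma^2kT/n$, even when $S$ is known.
\end{remark}

\section{Concluding Remarks}

For large groups with random coefficients, the design-free guarantee of \grp\ can be achieved without a combinatorial search. The proof uses the coefficients of one large group as a supply of randomness that noisy queries consume slowly.

The result concerns computational complexity and does not provide a practical method. We have not optimized the exponents, and $T_0$ is small relative to $M$ only when $M$ is extremely large. Our analysis does not cover fully adversarial coefficients. Statistically, the cost of selection becomes negligible once $T\gg\log q$. It remains open whether $T_0$ can be reduced to a polylogarithmic quantity.

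\appendix
\section{Proofs}

We take $\sigma=1$, except in Sections~\ref{pf:lin} and~\ref{pf:add}. Let $B=\exp(2\ell^{2/5})$. The quantities $\ell$, $1/\gamma$, $B^{2\ell^{1/4}}$ and $(64\ell^2)^{N+1}$ are all $\Lambda^{o(1)}$, and we use this without further comment.

For a standard Gaussian vector $\zeta$, a matrix $A\succeq0$ and $t>0$, each of the inequalities
\begin{equation}\label{LM}
\tr A-2\|A\|_F\sqrt t\ \le\ \zeta^\top A\zeta\ \le\ \tr A+2\|A\|_F\sqrt t+2\|A\|t
\end{equation}
fails with probability at most $e^{-t}$ \cite[Lemma 1]{LM}. We also use Anderson's inequality: adding a fixed vector to a centered Gaussian vector cannot increase the probability of a symmetric convex set.

\subsection{Proof of Lemma \ref{lem:query}}

We maintain a vector $y'$ with conditional law $N(f,Q^{-1})$, where $Q=I-\sum P$. Initially $y'=y$. To answer a query of precision $P\prec Q$, draw $\zeta\sim N(0,P^{-1}-Q^{-1})$, return $z=y'+\zeta$, and replace $y'$ by $y''=y'-(Q-P)^{-1}P\zeta$. Conditionally, $z$ and $y''$ are jointly Gaussian with means $f$, and $z$ has covariance $P^{-1}$. Their cross-covariance is
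\[
Q^{-1}-(Q-P)^{-1}P(P^{-1}-Q^{-1})=0.
\]
Because $Qy'=Pz+(Q-P)y''$, the covariance of $y''$ is $(Q-P)^{-1}$. This proves Part 1 by induction.

The likelihood of the answers is thus a product of $N(f,P^{-1})$ densities, in which each $P$ is determined by the earlier answers. As a function of $\beta_g$, its logarithm is quadratic with Hessian $I-H_g$. Multiplying by the prior gives Part 2. \qed

\subsection{Proof of Lemma \ref{lem:time}}

We first record some facts that hold in every run. We always have $\Sigma\succeq\gamma^2I$ and $w_g\ge M^{-2}$, and initially $\sum_g\tr G_g\le1$. A testing step can only increase $\Sigma$. A reweighting step replaces $\Sigma$ by a matrix that is at least $(1-\eta)\Sigma$, and $(1-\eta)^R\ge1/B$.

The queries made strictly between two tests, or after the last test, satisfy
\[
\sum1/\kappa\le2R\Lambda^{-18}+\Lambda^{-7}\le2\Lambda^{-7}.
\]
Hence $\sum1/\kappa\le2N\Lambda^{-6}\le\Lambda^{-5}$ over the whole run, and $\sum P\preceq\gamma^{-2}\Lambda^{-5}I\preceq\Lambda^{-4}I$.

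Let $\Sigma_i$ be the matrix used in test $i$. Let $H_{g,i}$ be the value of $H_g$ just before that test, and let $H_{g,N+1}$ be its final value. From test $i$ until the next test, or until the end, we have $\Sigma\succeq\Sigma_i/B$. Since $H_{g,i+1}\succeq\Lambda^{-6}X_g^\top\Sigma_i^{-1}X_g$, it follows that
\begin{equation}\label{F1}
G_g\preceq B\Lambda^6H_{g,i+1}\quad\text{throughout this period.}
\end{equation}
The other queries in this period have total precision at most $2B\Lambda^{-7}\Sigma_i^{-1}$, which is less than the precision of test $i$. Writing $J_g=Z_g^\top Z_g$, evaluated at test $i$, we obtain
\begin{equation}\label{F2}
H_{g,i+1}\preceq2H_{g,i}^{1/2}(I+J_g)H_{g,i}^{1/2}.
\end{equation}
By \eqref{F1}, and because $G_g\preceq I$ before the first test, we have $J_g\preceq BI$ throughout every loop.

We now analyze one loop. Let $\psi(x)=\int_0^x\phi(t)\,dt/t$. Then $x\psi'(x)=\phi(x)$, the derivative $\psi'$ is 1-Lipschitz, and $\psi(x)\le\ell\phi(x)$ for $0\le x\le B$. Put $Y_g=J_g/(16\ell^2)$ and
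\[
U=\sum_g\pi_g\log\big(1+\tr\psi(Y_g)\big).
\]
We have $\tr\psi(Y_g)\le\ell\tr A_g\le\ell n$, so $0\le U\le2\ell$.

One iteration replaces $\Sigma^{-1}$ by $\Sigma^{-1/2}(I-vv^\top/D)\Sigma^{-1/2}$. It therefore replaces $Y_g$ by $Y_g-\Delta_g$, where $\Delta_g=Z_g^\top vv^\top Z_g/(16\ell^2D)$. This matrix satisfies $\|\Delta_g\|_F\le B/D$ and $\tr(\psi'(Y_g)\Delta_g)=v^\top A_gv/D$. A 1-Lipschitz scalar function is also 1-Lipschitz on symmetric matrices in the Frobenius norm. Hence $\tr\psi(Y_g)$ changes by at most $-v^\top A_gv/D+B^2/D^2$. By concavity of the logarithm, the change in $U$ is at most
\[
-\frac1{\ell D}\sum_g\frac{\pi_g\,v^\top A_gv}{1+\tr A_g}+\frac{B^2}{D^2}
\ \le\ -\frac{\Lambda}{\ell D^2}+\frac{B^2}{D^2}\ \le\ -\frac{\Lambda}{2\ell D^2}.
\]
There are thus at most $4\ell^2D^2/\Lambda$ iterations. Each adds $-\log(1-1/D)\le2/D$ to $\log\det\Sigma$. \qed

\subsection{Proof of Theorem \ref{thm:main}}

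The following lemma relates the information revealed about an active group to its score. Let $s_{g,i}$ be the score after $i-1$ tests, and define
\[
\theta_{g,i}=(64\ell^2)^iB^{s_{g,i}},\qquad
\Phi_{g,i}=\big[\detp(H_{g,i}/\theta_{g,i})\big]^{1/2},\qquad
\Phi_g=\max_{i\le N+1}\Phi_{g,i}.
\]

\begin{lem}\label{lem:phi}
If $g\in S$ is of type (a), then $\EE\Phi_g\le4^{N+1}$.
\end{lem}

\noindent\textbf{Proof of Lemma \ref{lem:phi}.} Since $H_{g,1}\preceq2I$, we have $\Phi_{g,1}=1$. Consider test $i$, and condition on the earlier answers and on $(\beta_h)_{h\ne g}$. Let $Y=J_g/(16\ell^2)$, with eigenvalues $x_j$.

If $g$ passes, then \eqref{F2} gives $H_{g,i+1}\preceq4BH_{g,i}$, and so $\Phi_{g,i+1}\le\Phi_{g,i}$.

Suppose that $g$ fails. For $F,K\succeq0$ and every $r$, the product of the $r$ largest eigenvalues of $F^{1/2}KF^{1/2}$ is at most the corresponding product for $F$ times that for $K$. Therefore $\detp(F^{1/2}KF^{1/2})\le\detp F\cdot\detp K$. We also have $\detp[(I+J_g)/(32\ell^2)]\le\detp Y$. By \eqref{F2}, it follows that $\Phi_{g,i+1}\le\Phi_{g,i}(\detp Y)^{1/2}$.

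We now bound the probability of failure. By Lemma~\ref{lem:query}, $\tilde z$ is conditionally Gaussian with covariance $I+Z_gZ_g^\top$. By Anderson's inequality, we may take its mean to be zero. Markov's inequality then gives
\[
\mathbb P(g\text{ fails})\le e^{1+\tr A_g}\,\EE\exp\Big(-\frac{\tilde z^\top A_g\tilde z}{4\ell^2}\Big)
\le e\prod_{j:\,x_j>1}\frac{e^{\phi(x_j)}}{\sqrt{1+8x_j\phi(x_j)}}.
\]
For $x>1$ we have $1+8x\phi(x)=x(1+7\phi(x))\ge xe^{2\phi(x)}$, because $0\le\phi\le1$. The probability of failure is thus at most $e(\detp Y)^{-1/2}$. Hence $\EE\Phi_{g,i+1}\le(1+e)\EE\Phi_{g,i}$, and summing over $i$ proves the lemma. \qed

\smallskip
\noindent\textbf{Proof of the theorem.} We divide the argument into six steps.

\smallskip
\noindent\textbf{Step 1: a high-probability event.} We claim that, with probability at least $1-\Lambda^{-1/2}$, all of the following hold.
\begin{itemize}
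\item[(E1)] In every call to \textsc{Center}, $\|X_g^\top\Sigma^{-1}(z-f)\|\le\lambda_g$ for all $g$.
\item[(E2)] In every test, $\zeta=\Lambda^{-3}\Sigma^{-1/2}(z-f)$ satisfies $\zeta^\top A_g\zeta\le\ell^2\tr A_g$ for all $g$.
\item[(E3)] In every reweighting step, $|\hat\rho_g-\rho_g|\le\gamma$ for all $g$ with $\|G_g\|\le\Lambda^{37}$ and $b_g\le\ell^2$.
\item[(E4)] After Step 1 of every reweighting step, $\rho_g\ge b_g\sqrt{T_g/\tr H_g}-\gamma/2$ for all $g\in S$ of type (a) with $\|G_g\|\le\Lambda^{37}$.
\item[(E5)] $\sqrt{T_g}\,\|\beta_g\|\le(1+\gamma)D_g$ for all $g\in S$.
\item[(E6)] $\sum D_g\Phi_g\le\Lambda D$, where the sum is over $g\in S$ of type (a).
\end{itemize}
By Lemma~\ref{lem:phi}, (E6) fails with probability at most $4^{N+1}/\Lambda$. The other statements consist of at most $M^2$ inequalities. We check that each fails with probability at most $4e^{-\ell^2/5}$, using \eqref{LM} with $t=\ell^2/5$. For (E1) and (E2) this is immediate. Statement (E5) follows from Gaussian concentration of the norm, since $T_g\ge T_0$.

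For (E3), the expression inside the positive part in the definition of $\hat\rho_g$ differs from $\rho_g^2$ by
\[
T_g^{-1}\big[2\Lambda^9\langle X_g^\top u,G_g^{1/2}\zeta\rangle+\Lambda^{18}(\zeta^\top G_g\zeta-\tr G_g)\big],
\]
where $\zeta$ is a fresh standard Gaussian vector. We have $\|G_g\|_F^2\le\Lambda^{37}\ell^2T_g$ and $T_g\ge\Lambda^{80}$. With the stated probability, the absolute value of the difference is therefore at most
\[
2\ell\Lambda^{-12.5}\rho_g+\ell^2\Lambda^{-3.5}+\ell^2\Lambda^{-25}\le(1+\rho_g)/\Lambda.
\]
As $\gamma^2\ge2/\Lambda$, this implies (E3).

For (E4), condition as in Lemma~\ref{lem:query}. Then $X_g^\top u$ equals $G_g\beta_g$ plus a constant, so it is Gaussian with covariance $K=G_gH_g^{-1}G_g$. Since $\|K\|\le\|G_g\|^2$, inequality \eqref{LM} and Anderson's inequality give $\|X_g^\top u\|\ge\sqrt{\tr K}-\ell\|G_g\|$ with the stated probability. By the Cauchy--Schwarz inequality, $(\tr G_g)^2\le\tr K\cdot\tr H_g$. Dividing by $\sqrt{T_g}\ge\Lambda^{40}$ gives (E4).

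The rest of the proof takes place on this event.

\smallskip
\noindent\textbf{Step 2: the Group Lasso fit.} Consider a call to $\textsc{Center}(\kappa)$. The optimality conditions state that $\|X_g^\top\Sigma^{-1}(z-c)\|\le\lambda_g$ and $\langle\tilde\beta_g,X_g^\top\Sigma^{-1}(z-c)\rangle=\lambda_g\|\tilde\beta_g\|$. Together with (E1), they give $\|X_g^\top u\|\le2\lambda_g$ and $\langle c,u\rangle\ge0$. Since $E=\langle f-c,u\rangle$, we conclude from (E5) that
\begin{equation}\label{center}
\rho_g\le2\ell\sqrt{\kappa b_g}\quad\text{for all }g,\qquad
E\le\langle f,u\rangle\le(1+\gamma)\sum_{g\in S}D_g\rho_g.
\end{equation}

\smallskip
\noindent\textbf{Step 3: bounds on the active groups.} Call $g\in S$ \emph{bad} if it is of type (a) and $\Phi_g>\Lambda^{15}$. Call the other groups in $S$ \emph{good}. Call a test \emph{selective} if the groups that pass have total $\pi$-mass at most $1/\Lambda$.

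Suppose that tests $1,\dots,i$ are selective. We claim that, in every reweighting step of phases $1,\dots,i$,
\begin{equation}\label{claim}
b_g\le\ell^2\ \text{ and }\ a_g\ge\rho_g-5\gamma\ \text{ for all good }g,\qquad
\sum_{g\text{ bad}}D_g\sqrt{b_g}\le\Lambda^{-10}D.
\end{equation}

A selective test at most doubles $\sum_g\Lambda^{s_g}$. Hence $\Lambda^{s_g}\le2^Nq$, and all scores are at most $2\ell^{1/4}$. It follows that $B\theta_{g,j}\le\Lambda$ for $j\le i+1$. A $T_g\times T_g$ matrix $F\succeq0$ satisfies $\|F\|\le\detp F$ and $\tr F\le T_g+\detp F$. For $g\in S$ of type (a), inequality \eqref{F1} therefore gives
\begin{equation}\label{opbound}
\|G_g\|\le\Lambda^7\Phi_g^2,\qquad b_g\le\Lambda^7(1+\Phi_g^2/T_g).
\end{equation}

If $g$ is bad, then $\sqrt{b_g}\le\Lambda^{3.5}(1+\Phi_g\Lambda^{-40})\le2\Lambda^{-11.5}\Phi_g$. Now (E6) gives the last part of \eqref{claim}.

If $g$ is of type (b), then $\Sigma\succeq\gamma^2I$ gives $\|G_g\|\le\gamma^{-2}$ and $b_g\le\gamma$. The conditions in Step 3 of Algorithm 1 hold, and (E3) gives $a_g\ge\rho_g-5\gamma$.

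Finally, let $g$ be good and of type (a). Then $\|G_g\|\le\Lambda^{37}$ by \eqref{opbound}. We use induction over the reweighting steps, noting that $b_g\le1$ in the first one. Suppose that $b_g\le\ell^2$ in steps $1,\dots,t$. Then $b_g\le2\ell^2$ at every query up to step $t$, including those in testing steps. Lemma~\ref{lem:time} gives $\tr H_g\le T_g(1+2\ell^2\Lambda^{-5})$. By (E4), $\rho_g\ge b_g-\gamma$, and then $\hat\rho_g\ge b_g-2\gamma$ by (E3). The conditions in Step 3 of Algorithm 1 hold, so
\[
a_g\ge\rho_g-5\gamma\ge b_g-6\qquad\text{in steps }1,\dots,t.
\]
Assume, for a contradiction, that $b_g>\ell^2$ in step $t+1$, and let $j=\lfloor1/(2\eta)\rfloor$. The value of $b_g$ grows by a factor of at most $1/(1-\eta)$ per step, and $(1-\eta)^j\ge1/2$. Hence $t\ge j$, and $b_g\ge\ell^2/2$ in the preceding $j$ steps. Each of these steps multiplies $w_g$ by at least $1+\eta\ell^2/3$, so $w_g\ge M^{-2}e^{\ell^2/8}>1$ in step $t+1$. However, $\Sigma\succeq w_gX_gX_g^\top$ implies $w_gG_g\preceq I$, and hence $w_gb_g\le1$. This contradiction proves \eqref{claim}.

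\smallskip
\noindent\textbf{Step 4: every test is selective.} Suppose that tests $1,\dots,i$ are selective, where $0\le i<N$. At the start of phase $i+1$ we have $\sum_{g\in S}D_g\sqrt{b_g}\le2\ell D$. For $i\ge1$ this follows from \eqref{claim} in the last step of phase $i$, and for $i=0$ it follows from the initialization. By \eqref{center}, the call $\textsc{Center}(\Lambda^7)$ gives $E\le8\ell^2\Lambda^{3.5}D$. The loop only increases $\Sigma$. At the test, the vector $\tilde f=\Lambda^{-3}\Sigma^{-1/2}(f-c)$ therefore satisfies $\|\tilde f\|^2\le8\ell^2\Lambda^{-2.5}D$.

By (E2), $\tilde z^\top A_g\tilde z\le2\tilde f^\top A_g\tilde f+2\ell^2\tr A_g$. A group that passes must thus have $\tilde f^\top A_g\tilde f>\ell^2(1+\tr A_g)$. By the stopping rule of the loop, the mass of such groups is at most
\[
\frac1{\ell^2}\sum_g\frac{\pi_g\tilde f^\top A_g\tilde f}{1+\tr A_g}\le\frac{\Lambda\|\tilde f\|^2}{\ell^2D}\le8\Lambda^{-1.5}\le\frac1\Lambda.
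\]
By induction, \eqref{claim} holds in all $NR$ reweighting steps.

\smallskip
\noindent\textbf{Step 5: the average energy.} In each reweighting step, \eqref{center} and \eqref{claim} give $\rho_g\le2\ell^2\Lambda^9$ for good $g$, and
\begin{equation}\label{energy}
E\le(1+\gamma)\sum_{g\text{ good}}D_g\rho_g+4\ell D/\Lambda.
\end{equation}
In particular, $E\le M^2$. Since $\Sigma\succeq\sum_gw_gX_gX_g^\top$, we also have
\begin{equation}\label{weights}
\sum_{g=1}^qw_gT_g\rho_g^2\le E.
\end{equation}
If $a_g>0$ for some group $g$, active or not, then (E3) applies to $g$. It gives
\begin{equation}\label{ab}
a_g\le\rho_g-3\gamma\qquad\text{and}\qquad b_g\le\rho_g+3\gamma.
\end{equation}

Fix a good $g$. Then $\eta a_g\le2\ell^2/\Lambda$. The weight $w_g$ can increase only when $a_g>0$. In that case $\rho_g>3\gamma$, and \eqref{weights} gives $w_g\le E\le M^2$. Hence $M^{-2}\le w_g\le3M^2$ at all times. Summing over the reweighting steps,
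\[
5\ell\ \ge\ \sum\log(1-\eta+\eta a_g)\ \ge\ \eta\sum\big[(1-2\ell^2/\Lambda)a_g-1-\eta\big].
\]
Because $\eta NR\ge\ell^{11/10}/2$ and $\gamma\ge\ell^{-1/10}$, the average of $a_g$ is at most $1+C\gamma$. By \eqref{claim}, a bound of the same form holds for $\rho_g$. By \eqref{energy}, the average of $E$ over all reweighting steps is at most $(1+C\gamma)D$.

\smallskip
\noindent\textbf{Step 6: degrees of freedom and risk.} Let $\Psi=\log\det(\Sigma/\nu)$. It is nonnegative, and initially it is at most one. A reweighting step replaces $\nu$ by some $\nu'\ge(1-\eta)\nu$. It replaces $\Sigma-\nu I$ by
\[
(1-\eta)(\Sigma-\nu I)+\eta W,\qquad W=\sum_g(a_gw_g+M^{-2})X_gX_g^\top.
\]
By \eqref{ab}, $a_gb_g\le\rho_g^2$ for all $g$. Hence \eqref{weights} gives $\tr(\Sigma^{-1}W)\le E+1$. By concavity of $\log\det$, the change in $\Psi$ is at most
\[
\Big(\frac{(1-\eta)\nu}{\nu'}-1\Big)d+\frac{\eta\nu}{\nu'}\tr(\Sigma^{-1}W)
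\ \le\ -\eta\,d\,\mathbf 1(\nu=\gamma^2)+\frac{\eta}{1-\eta}(E+1).
\]
By Lemma~\ref{lem:time}, the testing steps add at most $8N\ell^2D/\Lambda\le\gamma D$ to $\Psi$ in total. The value $\nu=\gamma^2$ is reached within $2\ell/\eta$ steps, so a fraction of at least $1-4\ell^{-1/10}$ of the steps is recorded. Let $\bar d$ and $\bar E$ be the averages of $d$ and $E$ over the recorded steps. Summing the changes in $\Psi$ and using Step 5, we obtain
\begin{equation}\label{final}
\bar d\le(1+C\gamma)D,\qquad \bar E\le(1+C\gamma)D.
\end{equation}

Let $L$ and $\bar u$ be the averages of $I-\gamma^2\Sigma^{-1}$ and $u$ over the recorded steps. Then
\[
\hat f-f=L(y'-f)-\gamma^2\bar u.
\]
Since $\gamma^2\|u\|^2\le E$, we have $\|\gamma^2\bar u\|\le\gamma\sqrt{\bar E}$. The matrix $L$ depends only on the answers, and it satisfies $0\preceq L\preceq I$ and $\tr L=\bar d$. By Lemmas~\ref{lem:query} and~\ref{lem:time} and inequality \eqref{LM},
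\[
\|L(y'-f)\|\le(1+\Lambda^{-4})\big(\sqrt{\bar d}+\ell\big),
\]
except with probability $e^{-\ell^2/5}$. Adding this to the failure probabilities in Step 1 keeps the total below $\Lambda^{-1/2}$. The theorem now follows from \eqref{final} and $D\ge T_0$. \qed

\subsection{Proof of Corollary \ref{cor:lin}}\label{pf:lin}

Take $M=M_1^6$ and $\gamma=\ell^{-1/10}$. Pad each group with zero columns to a size $T_g$ equal to the larger of $T_0$ and its original size. In an active group, give the new columns independent $N(0,\omega_g^2)$ coefficients, which leaves $f$ unchanged. Then replace $X_g$ by the copies $tX_g$, for all $t=(1+\gamma)^j/M_1\le M_1$ with $j\ge0$. There are at most $\ell^2$ copies, so the size conditions of Assumption~\ref{ass} hold.

For $g\in S$, use the copy with $t\le\omega_g<(1+\gamma)t$. Its coefficient $\beta_g/t$ is distributed as the sum of a standard Gaussian vector and an independent vector $\beta_g^0\sim N(0,(\omega_g^2/t^2-1)I)$. By \eqref{LM}, with probability $1-o(1)$ we have $\|\beta^0_g\|^2\le6\gamma T_g$ for all $g\in S$. Condition on these vectors, and apply Theorem~\ref{thm:main} with $D=(1+3\gamma)k(\bar T_k+T_0)$. \qed

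\subsection{Proof of Proposition \ref{prop:gl}}

Let $e_1,\dots,e_T$ be the standard basis of $\RR^T$, and let $a=T^{-1/4}$. Take
\[
X_1,X_2=\big(\sqrt{1-a^2}\,e_1\pm ae_2\big)\otimes I_T,\qquad X_g=e_g\otimes I_T\quad(g\ge3),
\]
with $S=\{1,2\}$ and $\omega_1^2=\omega_2^2=T$. With probability tending to one, the following hold. Every block $\epsilon_g$ of the noise has norm between $\sqrt T/2$ and $2\sqrt T$. Both $\beta_1$ and $\beta_2$ have norm at least $T/2$, and their unit directions are at distance at least one.

If $\lambda\le\sqrt T/4$, then $\|\hat\beta_g\|=\|\epsilon_g\|-\lambda\ge\sqrt T/4$ for all $g\ge3$. The error is then at least $(T-2)T/16$.

Now let $\lambda>\sqrt T/4$, and suppose that $\|X\hat\beta-f\|^2\le c_0T^{3/2}$ for a small constant $c_0$. The smallest squared singular value of $[X_1,X_2]$ is $2a^2$, so $\|\hat\beta_g-\beta_g\|^2\le c_0T^2/2$ for $g=1,2$. Hence $\hat\beta_1$ and $\hat\beta_2$ are nonzero, and their unit directions are at distance at least $1/2$. Let $r_2$ be the second block of $y-X\hat\beta$. Subtracting the optimality conditions of the two groups gives $2a\|r_2\|\ge\lambda/2$, so $\|r_2\|\ge T^{3/4}/16$. Then $\|X\hat\beta-f\|\ge T^{3/4}/16-2\sqrt T$. This is a contradiction for small $c_0$ and large $T$. \qed

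\subsection{Proof of Theorem \ref{thm:exact}}

Run Algorithm 3 with $\gamma=\ell^{-1/10}$ and $D=kT$, and work on the event from the proof of Theorem~\ref{thm:main}. Choose the recorded $\Sigma$ with the smallest $d$. By \eqref{final}, $d\le1.2kT$. Let $\hat J$ be the set of groups for which $G_g$ has at most $T/10$ eigenvalues above $e\Lambda^7$.

For $g\in S$, statement (E6) gives $\Phi_g\le k\Lambda$. So each matrix $H_{g,i}/\theta_{g,i}$ has at most $2\log(k\Lambda)\le T/10$ eigenvalues above $e$. By \eqref{F1} and $B\theta_{g,i}\le\Lambda$, it follows that $S\subseteq\hat J$.

Suppose that $\hat J$ contains $2k$ groups. For each of them, take the vectors $X_gv$, where $v$ ranges over an orthonormal set of eigenvectors of $G_g$ with eigenvalues at most $e\Lambda^7$. Together they form a matrix $F$ with $r\ge1.8kT$ columns, and $F^\top F\succeq\Lambda^9I$ by \eqref{ident}. If $\Pi$ is the projection onto its range, then
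\[
e\Lambda^7r\ \ge\ \tr(F^\top\Sigma^{-1}F)\ \ge\ \Lambda^9\tr(\Pi\,\gamma^2\Sigma^{-1})\ \ge\ \Lambda^9(r-d)\ \ge\ \Lambda^9r/3.
\]
This is impossible, so $|\hat J|<2k$.

Now regress $y'$ on $X_{\hat J}$. By Lemma~\ref{lem:query} and \eqref{ident}, the error in each block of coefficients is conditionally a centered Gaussian vector with covariance at most $2\Lambda^{-9}I$. Except with probability $1/M$, all these errors have norm at most $\sqrt T/10$, and $\|\beta_g\|\ge\sqrt T/2$ for all $g\in S$. The $k$ largest blocks are then exactly those in $S$. The algorithm returns the least squares fit of $y$ on these groups.

It remains to show that this fit solves \eqref{l0}. Write $\Pi_J$ for the projection onto the range of $X_J$. Let $J\ne S$ consist of $k$ groups, and put $s=|S\setminus J|$. The residual sum of squares for $J$ exceeds that for $S$ by
\[
\|(\Pi_{S\cup J}-\Pi_J)(f+\epsilon)\|^2-\|(\Pi_{S\cup J}-\Pi_S)\epsilon\|^2.
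\]
Both projections have rank $sT$. By \eqref{ident}, $\|(\Pi_{S\cup J}-\Pi_J)f\|^2\ge\Lambda^9sT/4$. For each $s$ there are at most $q^{2s}$ sets $J$. By \eqref{LM} and a union bound, except with probability $1/M$, both projections of $\epsilon$ have norm at most $2\sqrt{sT}$ for every $J$. The excess is then positive for every $J$. Since $X_S$ has full column rank, the solution is unique. \qed

\subsection{Proof of Theorem \ref{thm:add}}\label{pf:add}

We first verify the standard bound \eqref{decay}. The numbers $\sqrt{\mu_{jl}}$ are the singular values of the map $\mathcal C\to\RR^n$ that evaluates a function at the design points. Split $[0,1]$ into $r$ equal intervals, and replace $h$ on each one by its Taylor polynomial of degree $m-1$. This is a linear map of rank at most $mr$, with uniform error at most $r^{1/2-m}\|h^{(m)}\|_{L_2}$. The evaluation map is thus within squared Hilbert--Schmidt distance $nr^{1-2m}$ of a map of rank $mr$. Therefore
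\[
mr\,\mu_{j,2mr}\le\sum_{l>mr}\mu_{jl}\le nr^{1-2m}\qquad\text{whenever }2mr\le n.
\]
The kernel is bounded, so $\mu_{j1}$ is at most a constant multiple of $n$. These two bounds give \eqref{decay}.

For each covariate $j$ we form two groups, both of nominal size $T$. The first has columns $\delta\sqrt{\mu_{jl}/T}\,v_{jl}$ for $l\le T$. If $j\in S$, its coefficients are $\sqrt T\alpha_{jl}/\delta+\xi_{jl}$. This group is of type (a), with $D_g\le\sqrt2\,T/\delta$.

The second group has columns $\sqrt{\mu_{jl}/T}\,v_{jl}$ for $l>T$, and coefficients $\sqrt T\alpha_{jl}$ if $j\in S$. By \eqref{decay} and the choice of $T$,
\[
\|X_g\|^2\le c_mnT^{-2m-1}\le\sigma^2,\qquad \|X_g\|_F^2\le c_mnT^{-2m}\le\sigma^2T.
\]
This group is of type (b) for $\gamma=1$, with $D_g\le\sqrt2\,T$.

Take $M=n^{A+2}$, $\gamma=1$ and $D=3kT/\delta$. For large $n$ we have $T_0\le T\le n$, and Assumption~\ref{ass} holds. Theorem~\ref{thm:main} gives $\|\hat f-f\|^2\lesssim\sigma^2kT/\delta$, which is the stated bound. \qed

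\end{document}
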